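\documentclass[a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmat}{\tau_{\mathrm{mat}}}
\newcommand{\tdig}{\tau_{\mathrm{dig}}}
\newcommand{\tcore}{\tau_{\mathrm{core}}}

\title{Asymptotic Consensus with Varying Weights on a Constant Digraph\\
Has Worst-Case Exponent $n^2/8+O(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the speed of asymptotic consensus among $n$ agents that need
not have self-confidence. The communication digraph is constant, coordinated,
and aperiodic at its leaders. The weights vary in time and are at
least~$\alpha$. We show that, as $\alpha\to0$, the exponent of $1/\alpha$ in the
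worst-case relaxation time is $n^2/8+O(n)$. The exponent is at most~$n$ if the
weights are constant too, and it is $n^2/2+O(n)$ if the digraph is only required
to be a core. Weights that fluctuate between $0.49$ and $0.51$ on a constant
digraph already suffice for a relaxation time of $2^{\Omega(n^2)}$.
\end{abstract}

\section{Introduction}

Agents that repeatedly replace their values by averages of the values they
receive tend to agree in the limit. Most theorems to this effect assume
self-confidence: every agent includes its own latest value in the average.
Nowak~\cite{Now13} showed that a permanent aperiodic subgraph, called an
aperiodic core, can do the same job. In particular, consensus is reached on a
constant primitive digraph however the weights vary, provided that they stay
above some $\alpha>0$.

In terms of matrices, this extends the Perron--Frobenius theorem from the powers
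of one stochastic matrix to products of matrices with a common zero pattern.
The guaranteed speed, however, becomes much worse. Call $1/(1-\rho)$ the
relaxation time of a system that converges at rate~$\rho$. Up to polynomial
factors, it is at most $\alpha^{-n}$ for a constant matrix, and also for varying
matrices with self-confidence. Nowak's bound replaces the exponent~$n$ by the
exponent of the core, which can be as large as $n^2-2n+2$. One may suspect that
this is an artifact of the proof, at least when no link ever appears or
disappears.

We show that the quadratic exponent is necessary even then, and we determine its
leading constant. For every $\alpha_0<1/2$, all sufficiently large~$n$, and all
$\alpha\le\alpha_0$, the worst relaxation time $\tdig(n,\alpha)$ on a constant
coordinated and leader-aperiodic digraph satisfies
\begin{equation}\label{eq:main}
n^{-n}\left(\frac{1-\alpha}{\alpha}\right)^{n^2/8-2n}
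\;\le\;\tdig(n,\alpha)\;\le\;
\left(\frac1\alpha\right)^{n^2/8+O(n)}.
\end{equation}
The two bounds agree in the leading term of the exponent as $\alpha\to0$. For
fixed~$\alpha$ their bases differ, and they give $\tdig=2^{\Theta(n^2)}$. The
following table compares three degrees of dynamicity.
\begin{center}
\begin{tabular}{lll}
what is constant & exponent of $1/\alpha$ as $\alpha\to0$ & \\ \hline
the matrix & at most $n$ & Lemma~\ref{lem:matrix}\\
the digraph & $n^2/8+O(n)$ & Theorems~\ref{thm:lower} and~\ref{thm:upper}\\
only a core & $n^2/2+O(n)$ & Theorem~\ref{thm:core}
\end{tabular}
\end{center}
The middle row is our main result. The first row is a standard estimate, and the
upper bound in the last row follows from known work on the scrambling index.

Section~\ref{sec:prelim} presents the model, earlier work, and the published
results that we use. Section~\ref{sec:traps} defines traps, which certify slow
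convergence, and Section~\ref{sec:lower} uses them for the lower bound
in~\eqref{eq:main}. Section~\ref{sec:steer} defines a game that bounds entries
of matrix products, and Section~\ref{sec:upper} uses it for the upper bound.
Section~\ref{sec:core} treats general cores, and Section~\ref{sec:conclusion}
lists what remains open.

\section{Asymptotic Consensus}\label{sec:prelim}

\subsection{Computational Model}

We use the terminology of~\cite{Now13} and consider only synchronous systems. A
{\em setting\/} is a sequence $A(1),A(2),\dots$ of row stochastic $n\times n$
matrices. Its {\em executions\/} are the real solutions of $x(t)=A(t)x(t-1)$.
We write $P(t,s)=A(t)\cdots A(s+1)$. The setting has {\em minimal
confidence\/}~$\alpha$ if all nonzero entries are at least~$\alpha$. It {\em
reaches asymptotic consensus\/} if every execution has a limit~$x^*$ with equal
components. Its {\em rate of convergence\/} and {\em relaxation time\/} are then
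\[
\rho=\sup_{x(0)}\ \limsup_{t\to\infty}\lVert x(t)-x^*\rVert^{1/t}
\qquad\text{and}\qquad \tau=\frac1{1-\rho}.
\]

The {\em communication digraph\/} $G(A)$ has the edge $(i,j)$ whenever
$A_{i,j}>0$. Thus walks run backwards in time: $P_{i,j}(t,s)$ is the total
weight of the walks that start in~$i$ at time~$t$ and end in~$j$ at time~$s$.
The length of a walk~$W$ is denoted by~$|W|$. Paths and cycles have no repeated
nodes.

A {\em leader\/} of a digraph is a node that can be reached from every node. A
digraph with a leader is {\em coordinated}. Its leaders form a strongly
connected component that no edge leaves. We call the digraph {\em ergodic\/} if
it is coordinated and this component is primitive, i.e., its cycle lengths have
greatest common divisor~$1$. A {\em core\/} of a setting is a spanning subgraph
of all $G(A(t))$.

Among the settings with $n$ agents and minimal confidence~$\alpha$, let
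$\tcore(n,\alpha)$ be the supremum of~$\tau$ over those with an ergodic core.
Let $\tdig(n,\alpha)$ be the supremum over those with $G(A(t))=H$ for all~$t$
and some ergodic~$H$. Let $\tmat(n,\alpha)$ be the supremum over those in which,
moreover, $A(t)$ is constant.

\subsection{Related Work}

The exponent $T(H)$ of a primitive digraph is the least~$T$ such that any two
nodes are joined by walks of every length $t\ge T$. Wielandt~\cite{Wie50} showed
that $T(H)\le n^2-2n+2$. Our starting point is the following result.

\begin{thm}[Nowak~\cite{Now13}]\label{thm:nowak}
A setting with an ergodic core~$H$ and minimal confidence~$\alpha$ reaches
asymptotic consensus. If~$H$ is primitive and $n\ge2$, then
$\tau\le T(H)\,\alpha^{-T(H)}$.
\end{thm}

The worst-case exponent of $1/\alpha$ can be halved by using the scrambling
index in place of~$T(H)$.

\begin{thm}[Akelbek and Kirkland~\cite{AK09}]\label{thm:ak}
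Any two nodes of a primitive digraph with $n\ge2$ nodes have walks of equal
length, at most $\lceil(n^2-2n+2)/2\rceil$, to a common node.
\end{thm}

The resulting exponent $n^2/2+O(n)$ is the best earlier upper bound that we know
for constant digraphs. Theorem~\ref{thm:ak} is sharp, so it cannot be improved
by finding shorter walks. Ofir and Morse~\cite{OM26} discuss the general problem
of rates for products of non-scrambling matrices.

With self-confidence, coordination of every communication digraph suffices for
consensus~\cite{CMA08}, and Charron-Bost, F\"ugger, and Nowak~\cite{CFN14} proved
a bound of order $n\alpha^{-n}$. Lower bounds for such systems,
e.g.~\cite{OT11,Cha18}, have exponents linear in~$n$. Saloff-Coste and
Z\'u\~niga~\cite{SZ10} asked how much time-dependent perturbations can slow down
a Markov chain. Huang~\cite{Hua16} showed that arbitrarily small perturbations
of the lazy walk on a path can give a merging time of $e^{\Omega(n)}$. This is
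the closest earlier lower bound that we know. Our construction shares with it
the idea of using varying weights to create drifts towards two different
places. In our case these places are sets of times.

\subsection{Two Standard Estimates}

The Dobrushin semi-norm of a stochastic matrix is
$\delta(A)=1-\min_{i,j}\sum_k\min\{A_{i,k},A_{j,k}\}$. Applying~$A$ to a vector
multiplies the difference between its largest and smallest entries by at
most~$\delta(A)$.

\begin{lem}\label{lem:dobrushin}
Let $T\ge1$ and $\eta>0$. Suppose that for any two agents $i,j$ there are an
agent~$o$ and some $T'\le T$ such that $P_{i,o}(t,t-T')\ge\eta$ and
$P_{j,o}(t,t-T')\ge\eta$ for all $t\ge T$. Then $\delta(P(t,t-T))\le1-\eta$ for
all $t\ge T$, and $\tau\le T/\eta$.
\end{lem}
\begin{proof}
Rows~$i$ and~$j$ of $P(t,t-T)$ both dominate $\eta$ times row~$o$ of
$P(t-T',t-T)$. This gives the first claim, and hence
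$\rho\le(1-\eta)^{1/T}\le1-\eta/T$.
\end{proof}

For example, if a single leader of the core has a self-loop, then
$\tau\le n\alpha^{-n}$. A constant matrix obeys a similar bound without any
self-loop. We include the usual Dirichlet form argument for completeness.

\begin{lem}\label{lem:matrix}
We have $\tmat(n,\alpha)\le8n^5\alpha^{-n}$.
\end{lem}
\begin{proof}
We have to bound the eigenvalues $\lambda\ne1$. The matrix is block triangular.
The $n$th power of the block of non-leaders has row sums at most $1-\alpha^n$,
so its eigenvalues satisfy $|\lambda|\le1-\alpha^n/n$. We may thus assume
that~$A$ is primitive. Its stationary distribution satisfies
$\pi_i\ge\alpha^{n-1}/n$ for all~$i$. If $Ax=\lambda x$ and
$\lVert x\rVert_\infty=1$, then $\sum_i\pi_ix_i=0$ and
\[
\sum_{i,j}\pi_iA_{i,j}|x_j-\lambda x_i|^2
=(1-|\lambda|^2)\sum_i\pi_i|x_i|^2\le2(1-|\lambda|).
\]
So $|x_j-\lambda x_i|\le\eta$ on every edge, where
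$\eta^2=2n\alpha^{-n}(1-|\lambda|)$. There are walks of length~$n^2$ from a fixed
node to all nodes, so any two entries of~$x$ differ by at most $2n^2\eta$. As
their $\pi$-average is zero, we get $1\le2n^2\eta$.
\end{proof}

\subsection{Lattices and Games}

We need three more published results. The {\em Frobenius number\/} of a set of
positive integers with greatest common divisor~$1$ is the largest integer that
is not a nonnegative integer combination of them.

\begin{thm}[Erd\H{o}s and Graham~\cite{EG72}]\label{thm:eg}
If $0<a_1<\dots<a_k$ are $k\ge2$ integers with greatest common divisor~$1$, then
their Frobenius number is at most $2a_k^2/k$.
\end{thm}

\begin{thm}[Khinchin's flatness theorem, see~\cite{KL88}]\label{thm:flat}
For every~$d$ there is a constant $\omega_d$ with the following property. If a
convex body in~$\IR^d$ contains no point of~$\IZ^d$, then some nonzero linear
form with integer coefficients varies by at most $\omega_d$ on it.
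\end{thm}

In a {\em mean payoff game}, a minimizer and a maximizer alternately move a token
along the edges of a finite bipartite digraph with edge costs and without sinks.
A strategy is {\em positional\/} if its moves depend only on the current
position.

\begin{thm}[Ehrenfeucht and Mycielski~\cite{EM79}, Gurvich et al.~\cite{GKK88}]
\label{thm:mpg}
In a mean payoff game, there are numbers $\nu(i)$ and one positional strategy for
each player such that, from every starting position~$i$, the minimizer's strategy
keeps the upper limit of the average cost at most $\nu(i)$, and the maximizer's
strategy keeps the lower limit at least $\nu(i)$.
\end{thm}

\section{Traps}\label{sec:traps}

Consider a setting with period~$Q$, and extend it periodically to all $t\in\IZ$.
For $0<\eps<1$, an {\em $\eps$-trap\/} is a $Q$-periodic sequence of nonnegative
vectors $g(t)$, not all zero, such that
\[
A(t)\,g(t-1)\ge(1-\eps)\,g(t)\qquad\text{for all }t.
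\]
This inequality implies that no $g(t)$ is zero. Two traps $g$ and~$g'$ are {\em
disjoint\/} if $g(0)$ and $g'(0)$ have disjoint supports.

\begin{lem}\label{lem:traps}
If a setting with period~$Q$ reaches asymptotic consensus and has two disjoint
$\eps$-traps with $12nQ\eps\le1$, then $\tau\ge1/(12n\eps)$.
\end{lem}
\begin{proof}
Set $M=P(Q,0)$, $\eta=Q\eps$, and $z=1-2\eta$. The powers of~$M$ converge to a
matrix of rank~$1$. So the eigenvalue~$1$ is simple, and the largest modulus~$r$
of the other eigenvalues is less than~$1$. The real or the imaginary part of a
corresponding eigenvector shows that $\rho\ge r^{1/Q}$.

Let $S$ and~$S'$ be the supports of the traps at time~$0$. Since
$Mg(0)\ge(1-\eta)g(0)$, the principal submatrix~$M_S$ has Perron root at least
$1-\eta$. For every eigenvalue~$\mu$ of~$M_S$, the number $1/(1-z\mu)$ has
positive real part. Hence
\[
\operatorname{tr}(I-zM_S)^{-1}\ge\frac1{1-z(1-\eta)}\ge\frac1{3\eta},
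\]
and likewise for~$S'$. By disjointness,
$\operatorname{tr}M^k\ge\operatorname{tr}(M_S)^k+\operatorname{tr}(M_{S'})^k$ for
all $k\ge0$. Summing with weights~$z^k$ gives
\[
\frac2{3\eta}\le\operatorname{tr}(I-zM)^{-1}\le\frac1{2\eta}+\frac{n-1}{1-r}.
\]
Thus $1-r\le6n\eta\le1/2$. It follows that $r\ge e^{-12n\eta}$ and
$\rho\ge1-12n\eps$.
\end{proof}

\section{Lower Bound for Constant Communication Digraphs}\label{sec:lower}

We first show that varying weights alone can produce a quadratic exponent.

\begin{thm}\label{thm:lower}
For every $0<\alpha_0<1/2$ there is an~$n_0$ such that the following holds for all
$n\ge n_0$ and $0<\alpha\le\alpha_0$. There is a periodic setting with $n$
agents, a constant ergodic communication digraph, and nonzero weights in
$\{\alpha,1-\alpha,1\}$, whose relaxation time is at least
\[
n^{-n}\left(\frac{1-\alpha}{\alpha}\right)^{n^2/8-2n}.
\]
The digraph depends only on~$n$, has out-degrees at most~$2$, and is primitive if
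$n$ is odd.
\end{thm}

Together with Lemma~\ref{lem:matrix}, this shows how sensitive the
Perron--Frobenius theorem is to small fluctuations.

\begin{cor}
Fix $0<\zeta<1/2$. There are settings with a constant ergodic communication
digraph and nonzero weights in $\{1/2-\zeta,1/2+\zeta,1\}$ that have relaxation
time $2^{\Omega(n^2)}$, although each of their matrices, used alone, has
relaxation time $2^{O(n)}$.
\end{cor}

The remainder of this section proves the theorem. Set $L=\lceil n/2\rceil$ and
$m=2L-1$. We construct a setting with $m$ agents. If $n$ is even, one further
agent copies the value of another, which does not decrease~$\tau$.

The digraph~$H_L$ has the nodes $1-L,\dots,L-1$; see Fig.~\ref{fig:HL}. A node
$i<0$ has the single edge $(i,i+1)$. A node $k\ge0$ has the {\em forward edge\/}
$(k,k+1)$, where $L$ stands for $1-L$, and the {\em return edge\/} $(k,k+1-L)$.
Every cycle passes through node~$0$. One cycle uses all $L$ forward edges and has
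length~$m$. All others use one return edge and have length~$L$. Hence $H_L$ is
primitive.

\begin{figure}
\centering
\begin{tikzpicture}[>=latex,every node/.style={draw,circle,minimum size=7mm,inner sep=0pt}]
\node (a0) at (90:2) {$0$};
\node (a1) at (39:2) {$1$};
\node (a2) at (-13:2) {$2$};
\node (a3) at (-64:2) {$3$};
\node (b3) at (-116:2) {$-3$};
\node (b2) at (-167:2) {$-2$};
\node (b1) at (141:2) {$-1$};
\foreach \x/\y in {a0/a1,a1/a2,a2/a3,a3/b3,b3/b2,b2/b1,b1/a0} \draw[->] (\x)--(\y);
\foreach \x/\y in {a0/b3,a1/b2,a2/b1,a3/a0} \draw[->,dashed] (\x)--(\y);
\end{tikzpicture}
\caption{The digraph $H_4$, with return edges dashed}
\label{fig:HL}
\end{figure}

Let $a(t)\in\{\alpha,1-\alpha\}$ be a sequence to be chosen. At time~$t$, agent
$k\ge0$ puts weight $a(t+k)$ on its forward edge and the rest on its return
edge. A walk that leaves node~$0$ at time~$t$ then sees the weight $a(t)$ on every
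forward edge until it comes back. Therefore, for $t\ge m$,
\begin{equation}\label{eq:hub}
x_0(t)=\big(1-a(t)^L\big)\,x_0(t-L)+a(t)^L\,x_0(t-m).
\end{equation}
In effect, the network gives agent~$0$ a memory with two delays, and it raises
the fluctuations of the weights to the power~$L$.

We now fix the parameters. Set
\[
\beta=\frac{1-\alpha}\alpha,\qquad p_+=(1-\alpha)^L,\qquad p_-=\alpha^L,\qquad
\xi=\frac{p_+}{4L},\qquad \ell=\lfloor L/2\rfloor-1 .
\]
Let $N$ be the largest integer for which $b=e^{\xi N}$ is at most
$\beta^L/(16L)$. Since $e^\xi\le2$, we have
\begin{equation}\label{eq:b}
b\ge\frac{\beta^L}{32L}\qquad\text{and}\qquad p_-b\le\frac\xi4 .
\end{equation}
Finally, set $Q=NL+m$ and $\eps=b^{2-\ell}$. For $L$ large in terms of~$\alpha_0$
we have $b\ge16$, and so $1\le N\le b/\xi$ and $Q\le3NL$. Also
$\xi\ge2^{-L}/(4L)$ and $\ell\ge(L-3)/2$. This gives $\eps\le2^{14-2L}$ and
$12mQ\eps\le288L^32^Lb^{3-\ell}\le288L^32^{18-L}$. We may thus assume
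\begin{equation}\label{eq:eps}
\eps\le\xi/4\qquad\text{and}\qquad12mQ\eps\le1 .
\end{equation}

Give time~$t$ the {\em label\/} $u(t)=(N+2)t\bmod Q$. Because $(N+2)L=Q+1$ and
$(N+2)m=2Q-N$, we have, modulo~$Q$,
\begin{equation}\label{eq:labels}
u(t-L)=u(t)-1\qquad\text{and}\qquad u(t-m)=u(t)+N .
\end{equation}
Choose $a(t)=1-\alpha$ if $0\le u(t)<N$ or $(\ell+1)N\le u(t)<(\ell+2)N$, and
$a(t)=\alpha$ otherwise. This setting has period~$Q$, and it reaches asymptotic
consensus by Theorem~\ref{thm:nowak}.

By~\eqref{eq:hub} and~\eqref{eq:labels}, labels move down by~$1$ or up by~$N$. The
next lemma shows that they rarely leave the interval $J=\{1,\dots,\ell N-1\}$.
For $0\le u<Q$, define
\[
V_1(u)=e^{-\ell\xi u},\qquad V_2(u)=e^{\xi(u-\ell N)},\qquad
\gamma(u)=\max\{0,\,1-V_1(u)-V_2(u)\},
\]
and regard $\gamma$ as a function modulo~$Q$. It vanishes outside~$J$, and
$\gamma(N)>0$.

\begin{lem}\label{lem:drift}
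Let $u\in J$. Let $p=p_+$ if $u<N$, and $p=p_-$ otherwise. Then
\[
(1-p)\,\gamma(u-1)+p\,\gamma(u+N)\ge(1-\eps)\,\gamma(u).
\]
\end{lem}
\begin{proof}
Both $u-1$ and $u+N$ lie in $\{0,\dots,Q-1\}$. Write
$Ef=(1-p)f(u-1)+pf(u+N)$. From $\ell\xi\le p_+/8$ we get
$e^{\ell\xi}\le1+p_+/4$. If $u<N$, then
\[
EV_1=\big((1-p_+)e^{\ell\xi}+p_+b^{-\ell}\big)V_1(u)\le(1-p_+/4)\,V_1(u)
\qquad\text{and}\qquad EV_2\le V_2(2N)=\eps .
\]
If $u\ge N$, then $EV_1\le V_1(N-1)\le2b^{-\ell}\le\eps$, and~\eqref{eq:b} gives
\[
EV_2\le(e^{-\xi}+p_-b)\,V_2(u)\le(1-\xi/4)\,V_2(u).
\]
By~\eqref{eq:eps}, the sum $V=V_1+V_2$ satisfies $EV\le(1-\eps)V(u)+\eps$ in both
cases. Hence $E\gamma\ge1-EV\ge(1-\eps)(1-V(u))$. Since also $E\gamma\ge0$, the
lemma follows.
\end{proof}

Set $g_0(t)=\gamma(u(t))$ and $g'_0(t)=\gamma(u(t)-(\ell+1)N)$. For $i\ne0$,
define $g_i(t)=\sum_jA_{i,j}(t)g_j(t-1)$, and likewise~$g'_i(t)$. This recursion
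terminates because every cycle contains node~$0$. The trap inequality holds at
the nodes $i\ne0$ by definition. At node~$0$, expanding as in~\eqref{eq:hub}
turns it into Lemma~\ref{lem:drift}, unless its right-hand side is zero. So $g$
and~$g'$ are $\eps$-traps.

To see that they are disjoint, note that $J$ and $J'=J+(\ell+1)N$ have cyclic
distance at least $N+2$ modulo~$Q$. For $i\le0$ we have $g_i(0)=g_0(i)$. For
$i>0$, the entry $g_i(0)$ is an average of $g_0(i-L)$ and $g_0(i-m)$, and the
labels of these two times differ by $N+1$. The same holds for~$g'$. In neither
case can the labels involved meet both $J$ and~$J'$.

Lemma~\ref{lem:traps} and~\eqref{eq:b} now yield
\[
\tau\ge\frac{b^{\ell-2}}{12m}\ge\frac{\beta^{L(L-7)/2}}{12m\,(32L)^{L/2}}
\ge n^{-n}\beta^{n^2/8-2n}
\]
for large~$n$, which proves Theorem~\ref{thm:lower}.

\section{Steering}\label{sec:steer}

The proof of Theorem~\ref{thm:nowak} loses a factor~$\alpha$ at every step of a
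walk. On a constant digraph, nothing is lost at a step where every outgoing edge
is acceptable. We express this by a game.

A token moves along one edge of a digraph~$H$ per round. In each round, the
player either {\em steers}, i.e., chooses the edge, or {\em passes}, in which case
an opponent chooses it. We say that $i$ can be {\em driven to~$o$ in $T$ rounds
at cost~$K$\/} if, starting from~$i$, the player can guarantee that the token is
at~$o$ after exactly $T$ rounds while steering at most $K$ times.

\begin{lem}\label{lem:steer}
Consider a setting with constant communication digraph~$H$ and minimal
confidence~$\alpha$. If $i$ can be driven to~$o$ in $T$ rounds at cost~$K$, then
$P_{i,o}(t,t-T)\ge\alpha^K$ for all $t\ge T$.
\end{lem}
\begin{proof}
We use induction on~$T$, the case $T=0$ being trivial. We have
$P_{i,o}(t,t-T)=\sum_jA_{i,j}(t)P_{j,o}(t-1,t-T)$. If the player first steers
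to~$j$, the term of~$j$ is at least $\alpha\cdot\alpha^{K-1}$. If the player
passes, then $P_{j,o}(t-1,t-T)\ge\alpha^K$ for all out-neighbors~$j$ of~$i$
in~$H$, and their weights sum to~$1$.
\end{proof}

\section{Upper Bound for Constant Communication Digraphs}\label{sec:upper}

We now show that no digraph has a larger leading constant than~$H_L$. All implied
constants in this section are absolute.

\begin{thm}\label{thm:upper}
Any two nodes of an ergodic digraph with $n$ nodes can be driven to a common node
in the same number $O(n^2)$ of rounds, each at cost $n^2/8+O(n)$. Consequently,
there is a constant~$c_0$ such that, for all $n$ and~$\alpha$,
\[
\tdig(n,\alpha)\le c_0n^2\,\alpha^{-(n^2/8+c_0n)} .
\]
\end{thm}

\begin{cor}
For all sufficiently large~$n$, the lower and upper limits of
$\log\tdig(n,\alpha)/\log(1/\alpha)$ as $\alpha\to0$ lie between $n^2/8-2n$ and
$n^2/8+c_0n$.
\end{cor}

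The second claim of the theorem follows from the first by
Lemmas~\ref{lem:dobrushin} and~\ref{lem:steer}. For the first claim, we show that
either short walks suffice, or the closed walks carry a two-dimensional lattice
structure. In the latter case we keep the two tokens in the two extreme
directions of this lattice. A mean payoff game bounds the cost of doing so.
Bounding exponents by Frobenius numbers is classical~\cite{DM64}, and the
geometry of numbers has been applied to Frobenius numbers in~\cite{Kan92,AL04}.

By steering for $n$ rounds, we can bring both tokens into the component of the
leaders, which they cannot leave. We may thus assume that~$H$ is primitive. By
Wielandt's bound, we may also assume that $n$ exceeds any given constant.

Fix a node~$o$. For every node~$i$, fix a path~$X_i$ from~$o$ to~$i$ and a
path~$Y_i$ from~$i$ to~$o$. Let $Z$ be the set of positive integers up to~$4n$
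that are lengths of closed walks at~$o$. For a walk~$W$ from~$i$ to~$j$, set
\begin{equation}\label{eq:d}
d(W)=|X_i|+|W|-|X_j|=|X_iWY_j|-|X_jY_j| .
\end{equation}
The function~$d$ is additive under concatenation and equals the length on closed
walks. If $|W|\le2n$, then $d(W)$ is a difference of two elements of
$Z\cup\{0\}$. Applied to cycles, this shows that $\gcd Z=1$.

Let $F$ be the Frobenius number of~$Z$. Every node~$i$ has a walk of length
exactly $F+n$ to~$o$, namely $Y_i$ followed by a closed walk. If $F\le n^2/8$, we
steer along these walks and are done. From now on, assume $F>n^2/8$.

\begin{lem}\label{lem:lattice}
There are an absolute constant $c\ge1$ and an additive map that assigns to every
walk~$W$ a {\em class\/} $[W]=([W]_1,[W]_2)\in\IR^2$, with the following
properties.
\begin{enumerate}
\item[(a)] We have $[W]_1+[W]_2=|W|$. If $W$ is closed, both coordinates are
nonnegative.
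\item[(b)] There are cycles $D_1$ and $D_2$, of lengths $p$ and~$q$, with
$[D_1]=(p,0)$ and $[D_2]=(0,q)$.
\item[(c)] The classes of closed walks generate a lattice~$\Lambda$, in which
$\Lambda_0=p\IZ\times q\IZ$ has index at most~$c$.
\item[(d)] The closed walks of length at most~$2n$, including the empty ones, have
at most $c$ distinct classes.
\end{enumerate}
\end{lem}
\begin{proof}
We have $2\le|Z|<256$ by Theorem~\ref{thm:eg}. The simplex
$\{x\in\IR^Z: x\ge0,\ \sum_aax_a=F\}$ contains no integer point. Since $\gcd Z=1$,
the integer points of its affine hull form a translate of a lattice of rank
$|Z|-1$, and this lattice is a direct summand of~$\IZ^Z$. So
Theorem~\ref{thm:flat} gives integers~$w_a$ such that $\sum_aw_ax_a$ is not
constant on the simplex but varies by only $O(1)$. Its values at the vertices are
$Fw_a/a$. Thus the ratios $w_a/a$ are not all equal, and they differ by
$O(1/n^2)$. Let $\theta$ be one of them. Then there is a constant~$c_1$ with
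\[
|w_a-\theta a|\le\frac{c_1}{2n}\qquad\text{for all }a\in Z .
\]
By~\eqref{eq:d}, the number $\theta d(W)$ is within $c_1/n$ of an integer whenever
$|W|\le2n$. We assume $n>3c_1$.

For an edge~$e$, let $w(e)$ be the integer nearest to $\theta d(e)$, and extend~$w$
additively to walks. Then
\begin{equation}\label{eq:w}
|w(W)-\theta d(W)|\le c_1/n\qquad\text{whenever }|W|\le2n .
\end{equation}
This follows by induction on~$|W|$. Appending an edge raises the error to at most
$2c_1/n$. So $w(W)$ is within $3c_1/n<1$ of the integer nearest to
$\theta d(W)$, and hence equal to it. Splitting a closed walk of length $a\in Z$
into two halves shows in the same way that its $w$-value is~$w_a$.

Closed walks decompose into cycles. Therefore the ratios $w(C)/|C|$ of the
cycles~$C$ are not all equal. Let $s_1$ be the largest and $s_2$ the smallest,
attained by $D_1$ and~$D_2$, and set
\[
[W]=\frac1{s_1-s_2}\big(\,w(W)-s_2|W|,\ s_1|W|-w(W)\,\big).
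\]
Properties (a) and~(b) are immediate. The class is an invertible linear image of
$(|W|,w(W))\in\IZ^2$. So $\Lambda$ is a lattice, and the index of~$\Lambda_0$ is at
most $|p\,w(D_2)-q\,w(D_1)|$. By~\eqref{eq:w}, this is at most~$2c_1$. Finally,
closed walks of length at most~$2n$ have at most $(|Z|+1)^2$ distinct lengths
by~\eqref{eq:d}, and their length determines their class by~\eqref{eq:w}.
\end{proof}

Let $R\le pq\le n^2$ be the determinant of~$\Lambda$. Since $H$ is primitive, the
sum of the coordinates maps $\Lambda$ onto~$\IZ$. Thus $\Lambda$ has a basis of the
form $(r,-r)$, $(x,1-x)$ with $r>0$. The determinant of this basis is~$r$, whence
\begin{equation}\label{eq:R}
(R,-R)\in\Lambda .
\end{equation}

\begin{lem}\label{lem:finish}
Every $\lambda\in\Lambda$ with both coordinates at least $(3c+4)n$ is the class of
a closed walk at~$o$.
\end{lem}
\begin{proof}
A cycle~$C$ at a node~$i$ satisfies $[C]=[X_iCY_i]-[X_iY_i]$. So the closed walks
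at~$o$ of length at most~$3n$ generate~$\Lambda$. Every element of the finite
group $\Lambda/\Lambda_0$ is a sum of at most $c$ of these generators. Take a closed
walk at~$o$ of length at most~$4n$ that meets $D_1$ and~$D_2$. Appending
generators, we obtain a closed walk~$W$ with $|W|\le(3c+4)n$ and
$\lambda-[W]\in\Lambda_0$. By Lemma~\ref{lem:lattice}(a), both coordinates of
$\lambda-[W]$ are nonnegative. It remains to insert the right numbers of copies of
$D_1$ and~$D_2$.
\end{proof}

The next lemma lets one cycle be rerouted along another without changing its
class.

\begin{lem}\label{lem:reroute}
For any two cycles $C$ and~$D$, there is a closed walk of class~$[D]$ in which at
most $n-|C|+c$ steps are not edges of~$C$.
\end{lem}
\begin{proof}
If the cycles have no common node, take~$D$ itself. Otherwise write
$D=v_0,v_1,\dots,v_h$ with $v_0=v_h$ on~$C$. For an index~$k$ with $v_k$ on~$C$,
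let $C_k$ be the path along~$C$ from $v_k$ to~$v_0$, which is empty if $v_k=v_0$.
The {\em type\/} of~$k$ is the class of the closed walk formed by
$v_0,\dots,v_k$ and~$C_k$. By Lemma~\ref{lem:lattice}(d), there are at most $c$
types.

If $k<l$ have the same type, then $|C_k|=|C_l|+l-k$. So $C_l$ is a final segment
of~$C_k$. The remaining initial segment leads from $v_k$ to~$v_l$ along~$C$, and it
has the same class as $v_k,\dots,v_l$.

Start with $k=0$. Let $l$ be the last index with the type of~$k$, and go from $v_k$
to~$v_l$ along~$C$ as just described. If $l=h$, stop. Otherwise follow~$D$ up to the
next index whose node is on~$C$, and repeat with this index as~$k$. The resulting
walk has class~$[D]$. No type is treated twice, so at most $c$ pieces of~$D$ are
used. Only the first edge of each piece starts on~$C$. All their other edges start
at distinct nodes outside~$C$.
\end{proof}

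Call a closed walk~$W$ {\em horizontal\/} if $[W]_2=0$. Let $E_1$ be the set of
edges that lie on horizontal closed walks. As for the critical graph in max-plus
algebra, every closed walk~$W$ within~$E_1$ is horizontal. Indeed, complete each
of its edges to a horizontal closed walk. The completions, taken in reverse
order, form a closed walk~$W'$ with $[W]_2+[W']_2=0$, and both terms are
nonnegative.

\begin{lem}\label{lem:cost}
There are a node~$z$ and a strategy for the player that, starting from~$z$, keeps
the token on edges of~$E_1$ and steers at most
\[
\frac{(n+c)^2}{4R}\,t+n
\]
times in the first $t$ rounds, for every~$t$.
\end{lem}
\begin{proof}
Call a node {\em safe\/} if all its outgoing edges belong to~$E_1$. Restrict the
game to the nodes of~$E_1$, allowing the player to steer only along~$E_1$ and to
pass only at safe nodes. With one intermediate position for each choice of the
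player, this is a mean payoff game in which the player minimizes the number of
steerings per round. Let $\nu$ be the least value, per round, of a node, and let
$z$ attain it.

Let the player use the positional strategy of Theorem~\ref{thm:mpg} from~$z$. Any
cycle that the token can then traverse could be repeated forever by the opponent.
So its average cost is at most~$\nu$. A walk of length~$t$ decomposes into cycles
and a path, and hence costs at most $\nu t+n$.

It remains to bound~$\nu$. Select one outgoing edge at every node of~$H$. At a safe
node, select the edge that the opponent's optimal positional strategy takes after
a pass. At any other node, select an edge outside~$E_1$. A selected edge in~$E_1$
thus starts at a safe node. Against this opponent, the player can follow any
horizontal closed walk~$W$ forever, passing on the selected edges and steering on
the others. Hence at least $\nu|W|$ steps of~$W$ are not selected.

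The selected edges contain a cycle~$C$. If $C$ is horizontal, then $\nu=0$.
Otherwise $\det([D_1],[C])=p\,[C]_2$ is a positive integer multiple of~$R$, so
$R\le p\,|C|$. Lemma~\ref{lem:reroute}, applied to $C$ and~$D_1$, gives a horizontal
closed walk of length~$p$ with at most $n-|C|+c$ steps that are not selected.
Therefore
\[
\nu R\le\nu p\,|C|\le\big(n+c-|C|\big)\,|C|\le\frac{(n+c)^2}4 .\qedhere
\]
\end{proof}

Set $c_2=3c+8$. Inequalities between vectors are meant coordinatewise.

\begin{lem}\label{lem:drive}
Let $t\ge0$ be an integer, and let $\lambda\in\Lambda$ satisfy
$\lambda\ge(t+c_2n,\,c_2n)$ or $\lambda\ge(c_2n,\,t+c_2n)$. Then every node~$i$ can
be driven to~$o$ in $\lambda_1+\lambda_2-|X_i|$ rounds at cost
\[
\frac{(n+c)^2}{4R}\,t+n+(\lambda_1+\lambda_2-t).
\]
\end{lem}
\begin{proof}
Lemma~\ref{lem:lattice} is symmetric in the two coordinates, so it suffices to
treat the first case. The player steers along a path to~$z$, uses the strategy of
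Lemma~\ref{lem:cost} for $t$ rounds, and steers along a path to~$o$. Let $W$ be the
closed walk formed by~$X_i$ and the token's walk so far. Then
$[W]_1\le|W|\le t+3n$. The cycles traversed during the $t$ middle rounds are
horizontal, and deleting them leaves a closed walk of length at most~$4n$. So
$[W]_2\le4n$. By Lemma~\ref{lem:finish}, there is a closed walk at~$o$ of class
$\lambda-[W]$, and the player steers along it. Whatever the opponent did, the total
number of rounds is $\lambda_1+\lambda_2-|X_i|$. The cost bound counts every round
outside the middle part as a steering.
\end{proof}

Now let $i$ and~$j$ be two nodes. By~\eqref{eq:R}, there is a $\mu\in\Lambda$ with
\[
\mu_1+\mu_2=|X_i|-|X_j|\qquad\text{and}\qquad|\mu_1|\le R/2 .
\]
Exchanging $i$ and~$j$ if necessary, assume $\mu_1\ge0$. Set
$t=\lfloor\mu_1\rfloor$, so that $\mu\le(t+1,\,n-t)$. Since $p,q\le n$, there is a
$\lambda\in\Lambda_0$ such that both coordinates of $\lambda-(t,0)$ lie between
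$(c_2+1)n$ and $(c_2+2)n$. Then $\lambda'=\lambda-\mu$ satisfies
$\lambda'\ge(c_2n,\,t+c_2n)$.

Apply Lemma~\ref{lem:drive} to~$i$ with~$\lambda$ and to~$j$ with~$\lambda'$. By the
choice of~$\mu$, both tokens arrive at~$o$ after the same number
$t+O(n)=O(n^2)$ of rounds. As $t\le R/2$, each cost is at most
\[
\frac{(n+c)^2}{4R}\cdot\frac R2+O(n)=\frac{n^2}8+O(n).
\]
This proves Theorem~\ref{thm:upper}.

\section{Dynamic Communication Digraphs with a Core}\label{sec:core}

Lemma~\ref{lem:steer} fails if edges outside~$H$ may appear, and so does the bound
on the relaxation time in Theorem~\ref{thm:upper}. For general cores, the
scrambling index gives the right leading term.

\begin{thm}\label{thm:core}
For all sufficiently large~$n$ and all $0<\alpha\le1/3$,
\[
2^{-n}\alpha^{-(n^2/2-2n)}\le\tcore(n,\alpha)\le n^2\alpha^{-(n^2/2+n)} .
\]
\end{thm}

For the upper bound, walk in the core for $n$ steps to reach the leaders, and then
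apply Theorem~\ref{thm:ak} and Lemma~\ref{lem:dobrushin}.

For the lower bound, take Wielandt's digraph as the core. Its nodes are the
residues modulo~$n$, and its edges are all $(i,i+1)$ and the chord $(0,2)$. The
{\em phase\/} of agent~$i$ at time~$t$ is $i+t\bmod n$. As walks run backwards in
time, the chord increases the phase by~$1$, and the other edges preserve it.

Set $k=\lfloor n/2\rfloor$, and split the phases into the two {\em camps\/}
$\{0,\dots,k-1\}$ and $\{k,\dots,n-1\}$. The {\em anchor\/} of a camp at a given
time is the agent that has the camp's first phase. At time~$t$, every agent puts
weight~$\alpha$ on each of its core edges. It adds the remaining weight, which is
at least~$\alpha$, to the agent that was the anchor of its current camp at time
$t-1$. This setting has period~$n$ and minimal confidence~$\alpha$.

Fix a camp, and view the weights as transition probabilities of a random walk
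that takes either core steps or anchor steps. For an agent~$i$ in the camp at
time~$t$, let $y_i(t)$ be the probability that the walk started there leaves the
camp before its first anchor step. Outside the camp, set $y_i(t)=1$. Inside, we
have $y_i(t)=\alpha\sum_jy_j(t-1)\le2/3$, where $j$ ranges over the out-neighbors
of~$i$ in the core.

To leave the camp from its anchor, a core walk must use the chord at least $k$
times. Its visits to node~$0$ are at least $n-1$ steps apart, so this takes at
least $K=(k-1)(n-1)+1$ steps. For the same reason, at most $2^k$ core walks of
length~$K$ start at any node. Hence $y\le2^k\alpha^K$ at the anchor. The vectors
$g(t)=\mathbf1-y(t)$ vanish outside the camp, and inside it they satisfy
\[
\big(A(t)g(t-1)\big)_i\ge g_i(t)-2^k\alpha^K\ge(1-\eps)\,g_i(t),
\qquad\eps=3\cdot2^k\alpha^K .
\]
The two camps thus give disjoint $\eps$-traps. We have $K\ge n^2/2-2n$, and for
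large~$n$ also $12n^2\eps\le1$ and $36n2^k\le2^n$. Lemma~\ref{lem:traps} completes
the proof.

\section{Conclusion}\label{sec:conclusion}

We determined how far the worst-case exponent $n^2+O(n)$ in Nowak's rate bound
can be lowered as $\alpha\to0$: by a factor of~$2$ for general ergodic cores, and
by a factor of~$8$ for constant ergodic digraphs. In particular, an aperiodic core
replaces self-confidence as a condition for convergence, but it can raise the
exponent from linear to quadratic even if no link ever changes.

Two questions remain open. For fixed $\alpha<1/2$, we do not know the correct base
in~\eqref{eq:main}, which lies between $(1-\alpha)/\alpha$ and $1/\alpha$. Also, for
fixed~$\alpha$ the weights in Theorem~\ref{thm:lower} have a period exponential
in~$n$, and we do not know whether weights of short period attain the same bound.

\end{document}
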